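# Maximum Multiscale Entropy and Log-Sobolev Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs distribution of a strongly convex energy satisfies the Poincaré, Talagrand and log-Sobolev inequalities with the constants of a Gaussian. This paper asks what remains of this fact for the multiscale Gibbs distribution of Asadi and Abbe, which need not be log-concave. We show that the Talagrand and Brascamp–Lieb inequalities keep their Gaussian constants for any number of scales. The log-Sobolev inequality can fail altogether, already with two scales in the plane. For energies of condition number $\kappa$ it holds with an explicit dimension-free constant, given by a product over the scales. This constant is optimal within a factor of two for a class of weights that includes the family used by Asadi and Abbe, where it grows exponentially with the depth for every $\kappa>1$. If only the ratio $R$ of the extreme temperatures is fixed, the worst constant exceeds the Gaussian one by a factor between $R^\gamma$ and $2R^\gamma$, where $\gamma=(\sqrt\kappa-1)^2/(2\sqrt\kappa)$.

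## 1 Introduction

Much of what is known about Gibbs distributions in high dimension comes from comparing them with Gaussians. If an energy $f$ is $m$-strongly convex, then the density proportional to $e^{-f/\tau}$ satisfies the Poincaré, Talagrand and log-Sobolev inequalities with constant $\tau/m$, whatever the dimension [1]. These inequalities control fluctuations, stability under changes of the data, and the convergence of Langevin dynamics.

Asadi and Abbe [2] replace the entropy in the Gibbs variational principle by a *multiscale entropy*. For a random vector $W=(W_1,\dots,W_d)$ divided into layers, and weights $\sigma=(\sigma_1,\dots,\sigma_d)$, it is
$$h_{(\sigma)}(W)=\sigma_1h(W_1,\dots,W_d)+\sigma_2h(W_1,\dots,W_{d-1})+\dots+\sigma_dh(W_1).$$
They compute the *multiscale Gibbs distribution*
$$P^\star\triangleq\arg\min_{P_W}\big\{\mathbb E[f(W)]-h_{(\sigma)}(W)\big\}\tag{1}$$
by a renormalization procedure, and show that it is Gaussian when $f$ is quadratic. This suggests a question: *if $f$ is only strongly convex, is $P^\star$ still as well behaved as a Gaussian, and how does the answer depend on the depth $d$?*

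The difficulty is visible with two scales. In that case $P^\star$ has density proportional to
$$\exp\Big(-\frac{f(w_1,w_2)}{\sigma_1}+\Big(\frac1{\sigma_1}-\frac1{\sigma_1+\sigma_2}\Big)V_1(w_1)\Big),\qquad V_1(w_1)=-\sigma_1\log\int e^{-f(w_1,w_2)/\sigma_1}\,dw_2 .$$
The function $V_1$ is convex, and it enters with the sign opposite to that of $f$. Every further scale adds another term of this kind. Hence criteria based on the convexity of the potential do not apply.

### 1.1 Contributions of this paper

(I) We show in Theorems 1 and 2 that $P^\star$ satisfies multiscale Talagrand and Brascamp–Lieb inequalities. Their constants are attained by Gaussians, with no loss in the depth.

(II) We give in Theorem 3 a strongly convex energy on $\mathbb R^2$ whose two-scale Gibbs distribution satisfies no log-Sobolev inequality.

(III) Our main result, Theorem 4, bounds the log-Sobolev constant over all energies of a given condition number by an explicit product over the scales. The bound is tight within a factor of two whenever the tilting indices are nondecreasing, and up to a square root for arbitrary weights. Section 4.3 describes the resulting growth with depth.

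(IV) We apply (I) in Theorem 5 to obtain a generalization bound of order $1/n$ for the multiscale Gibbs posterior of a convex loss, in which each layer contributes according to its own temperature.

### 1.2 Further relations with prior work

**Multiscale Gibbs distributions.** These distributions were introduced for learning in [2, 3], and [4] gives further families with closed forms. They also arise as steady states of Langevin dynamics with separated time scales and different temperatures. Alberici, Macris and Mingione [5] analyze the two-temperature dynamics assuming log-Sobolev inequalities for the marginal and the conditional distributions. Our question concerns the joint distribution. In Theorem 3 the marginal and all the conditionals are uniformly strongly log-concave, and the joint inequality still fails.

**Two-scale criteria.** The closest general results pass from a marginal and its conditionals to the joint distribution, given a bound on the coupling between them [6, 7, 8, 9]. Applied layer by layer with only Hessian bounds as input, they lose a factor at every layer, even when all temperatures are equal. They give nothing when the Hessian is unbounded. We show that the loss disappears for the Poincaré and Talagrand inequalities, and we identify the part of it that is unavoidable for the log-Sobolev inequality.

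**Triangular transport.** The proof of Theorem 1 combines coordinatewise monotone coupling, as in Talagrand [10], with McCann's displacement convexity [11], along the lines of Otto and Villani [12]. See [13] for related inequalities in causal transport. Theorem 2 uses the known passage from Prékopa's theorem to the Brascamp–Lieb inequality [14, 15]. The main new arguments are those behind Theorem 4.

**Talagrand versus log-Sobolev.** Distributions satisfying the first inequality and not the second were constructed on the line by Cattiaux and Guillin [16] and by Gozlan [17]. Here the separation is produced by entropy maximization from a convex energy. Our lower bounds use the low-temperature comparison between log-Sobolev and Polyak–Łojasiewicz constants of Chewi and Stromme [18]. Lemma 4 adapts their argument.

## 2 Multiscale Gibbs distributions and functional inequalities

The layers are Euclidean vectors of arbitrary positive dimensions, and $d\ge2$. We assume $\sigma_1>0$ and $\sigma_2,\dots,\sigma_d\ge0$. We write $w_{\le k}$ and $w_{>k}$ for the projections of $w$ on the first $k$ layers and on the remaining ones.

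**Definition 1 (Temperatures and tilting indices).** The temperature of layer $k$ is $\tau_k\triangleq\sigma_1+\dots+\sigma_{d-k+1}$, and $\beta_k\triangleq1/\tau_k$. The tilting indices are
$$\alpha_k\triangleq1-\tau_{k+1}/\tau_k\in[0,1),\qquad 1\le k\le d-1 .$$

Thus $\tau_1\ge\dots\ge\tau_d$, and $\tau_1$ is the total weight. The chain rule gives $h_{(\sigma)}(W)=\sum_k\tau_kh(W_k|W_{<k})$. Likewise, the multiscale relative entropy is
$$D_{(\sigma)}(P\|Q)=\sum_{k=1}^d\tau_kD\big(P_{W_k|W_{<k}}\big\|Q_{W_k|W_{<k}}\big|P_{W_{<k}}\big)\le\tau_1D(P\|Q).$$

**Definition 2 (Convex energies).** For $m>0$ and $1<\kappa<\infty$, let $\mathcal F(m,\kappa)$ be the set of $f$ for which $f-\frac m2|w|^2$ and $\frac{\kappa m}2|w|^2-f$ are both convex. Let $\mathcal F(m,\infty)$ be the set of $f$ of at most quadratic growth for which $f-\frac m2|w|^2$ is convex.

For such energies, the renormalization procedure of [2] takes the following form. Put $V_d\triangleq f$ and
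$$V_{k-1}(w_{<k})\triangleq-\tau_k\log\int e^{-V_k(w_{\le k})/\tau_k}\,dw_k .\tag{2}$$
Then $P^\star$ has conditional densities $p^\star(w_k|w_{<k})=e^{-\beta_k(V_k-V_{k-1})}$. Summing by parts, its density is $p^\star=e^{-U}$ with
$$U=\beta_1(f-V_0)+\sum_{k=1}^{d-1}(\beta_{k+1}-\beta_k)(f-V_k).\tag{3}$$

**Definition 3 (Functional inequalities).** For a distribution $Q$, the constants $C_{\rm P}(Q)$, $C_{\rm T}(Q)$ and $C_{\rm LS}(Q)$ are the smallest $C$ such that, respectively,
$$\operatorname{Var}_Q(g)\le C\,\mathbb E_Q|\nabla g|^2,\qquad \mathsf W_2^2(P,Q)\le2C\,D(P\|Q),\qquad D(P\|Q)\le\frac C2\,I(P\|Q).$$
Here $g$ ranges over compactly supported Lipschitz functions, and $\mathsf W_2$ is the quadratic Wasserstein distance. In the second inequality $P$ is arbitrary. In the third, $dP=g^2dQ$, and $I(P\|Q)\triangleq\mathbb E_P|\nabla\log\frac{dP}{dQ}|^2=4\,\mathbb E_Q|\nabla g|^2$.

One has $C_{\rm P}\le C_{\rm T}\le C_{\rm LS}$, and $C_{\rm LS}\le4C_{\rm T}$ for log-concave distributions [1, 12]. For $f=\frac m2|w|^2$, the layers of $P^\star$ are independent with distributions $N(0,\frac{\tau_k}mI)$, so all three constants equal $\tau_1/m$. We call this the *Gaussian value*.

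## 3 Multiscale Talagrand and Brascamp–Lieb inequalities

**Definition 4 (Knothe–Rosenblatt coupling).** Given distributions $P$ and $Q$ with densities, generate $X\sim P$ and $Y\sim Q$ one scalar coordinate at a time. At each step, apply the two conditional quantile functions to the same fresh uniform random variable.

Each conditional entropy is concave along the interpolation given by this coupling. This yields the first result.

**Theorem 1.** *Let $f\in\mathcal F(m,\infty)$, and let $A\succeq0$ be such that $f-\frac12w^TAw$ is convex. If $D(P\|P^\star)<\infty$, then the Knothe–Rosenblatt coupling $(X,Y)$ of $P$ and $P^\star$ satisfies*
$$\mathbb E\big[(X-Y)^TA(X-Y)\big]\le2D_{(\sigma)}(P\|P^\star).$$
*In particular, $C_{\rm P}(P^\star)\le C_{\rm T}(P^\star)\le\tau_1/m$.*

The variance bound has a local form. It involves the Hessian of the energy $f$, although the potential $U$ need not be convex.

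**Theorem 2.** *Let $f\in\mathcal F(m,\infty)$ be $C^2$ and let $W\sim P^\star$. For $g\in C_c^\infty$, put $g_k=\mathbb E[g(W)|W_{\le k}]$. Then*
$$\frac{\operatorname{Var}(g(W))}{\tau_1}\le\sum_{k=1}^d\frac{\mathbb E(g_k-g_{k-1})^2}{\tau_k}\le\mathbb E\big[\nabla g^T(\nabla^2f)^{-1}\nabla g\big].$$

Both theorems are proved in Appendix A.

## 4 Maximum multiscale entropy and the log-Sobolev inequality

If $P^\star$ were log-concave, Theorem 1 would give $C_{\rm LS}(P^\star)\le4\tau_1/m$. This section shows that the true constant can be far larger. The proofs are in Appendix B.

### 4.1 Two scales in the plane

**Theorem 3.** *Let $d=2$, $\sigma_2>0$ and $n_j=j!$. The energy*
$$f(x,y)=\frac{x^2+y^2}2+\frac{\sigma_1}{\sigma_2}\sum_{j\ge1}n_j^2\Big(x-n_j^2-\frac y{n_j}\Big)_+$$
*belongs to $\mathcal F(1,\infty)$, and $C_{\rm LS}(P^\star)=\infty$.*

Each hinge creates a distant region in which the gradients of the two terms of (3) nearly cancel. A distribution supported there has large relative entropy and comparatively small Fisher information.

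### 4.2 The constant for a bounded condition number

Fix $1<\kappa<\infty$ and define
$$\chi\triangleq\frac{\kappa+1}{2\sqrt\kappa},\qquad s(\alpha)\triangleq\frac{\alpha\chi+\sqrt{\alpha^2\chi^2+4(1-\alpha)}}2,\qquad\Lambda\triangleq\prod_{k=1}^{d-1}s(\alpha_k)^2 .$$
The number $\chi^2$ is the Kantorovich constant. The function $s$ increases from $s(0)=1$ to $s(1)=\chi$. We study the largest possible ratio of the log-Sobolev constant to the Gaussian value:
$$\Gamma(\sigma,\kappa)\triangleq\sup_{f\in\mathcal F(m,\kappa)}\frac{C_{\rm LS}(P^\star)}{\tau_1/m}.$$

**Theorem 4.** *For all weights $\sigma$ and all dimensions of the layers,*
$$\sqrt\Lambda\le\Gamma(\sigma,\kappa)\le\Big(2-\frac{\tau_d}{\tau_1}\Big)\Lambda .$$
*If $\alpha_1\le\dots\le\alpha_{d-1}$, or if $\kappa\le3+2\sqrt2$, then*
$$\Lambda\le\Gamma(\sigma,\kappa)\le2\Lambda .$$

For $\sigma=(\tau,0,\dots,0)$, the upper bound is the Bakry–Émery bound $C_{\rm LS}\le\tau/m$. When the indices are not nondecreasing and $\kappa>3+2\sqrt2$, we do not determine where $\Gamma$ lies between $\sqrt\Lambda$ and $2\Lambda$.

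We now outline the proof. Splitting a layer into its coordinates, all at the same temperature, changes neither $P^\star$ nor $\Lambda$. So we may take the layers to be scalar. Call $P$ *regular* if $dP/dP^\star$ is smooth, positive, and constant outside a compact set. For $X\sim P$ with density $p$, define
$$\xi_j\triangleq\partial_j\log p(X_j|X_{<j}),\qquad r_j\triangleq\mathbb E[\partial_jf(X)|X_{\le j}]+\tau_j\xi_j .$$
The vector $r$ measures the failure of the optimality conditions for (1). For $j\le k$, define also
$$\varepsilon^k_j\triangleq\mathbb E\big[\partial_jf(X)-\partial_jV_k(X_{\le k})\,\big|\,X_{\le j}\big].$$
We write $\|Z\|\triangleq(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$, and $D_j\triangleq D(P_{W_j|W_{<j}}\|P^\star_{W_j|W_{<j}}|P_{W_{<j}})$.

**Proposition 1.** *Let $f\in\mathcal F(m,\kappa)$ and let $P$ be regular. For $0\le k\le d-1$,*
$$\sum_{j>k}\tau_jD_j\le\frac{\|r_{>k}\|^2}{2m},\qquad\|\varepsilon^k\|\le\sqrt{\chi^2-1}\;\|r_{>k}\| .$$

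The first inequality is of log-Sobolev type and has no loss in the depth. It remains to compare $r$ with $\nabla\log(p/p^\star)$. We remove the terms of the sum in (3) one at a time. By the second inequality, each removal costs at most the norm of the matrix
$$M_\alpha\triangleq\begin{pmatrix}1&\alpha\sqrt{\chi^2-1}\\0&1-\alpha\end{pmatrix}$$
at $\alpha=\alpha_k$, and this norm is $s(\alpha_k)$.

For the lower bound, one convex energy must make all $d-1$ steps tight simultaneously. We construct it by adding to a quadratic a multiple of the squared distance to a polyhedral cone.

### 4.3 Dependence on the depth

Let $\gamma\triangleq\chi-1=(\sqrt\kappa-1)^2/(2\sqrt\kappa)$.

**Corollary 1.** *Fix $\kappa>1$.*

*(a) If all tilting indices equal $\alpha$, then $s(\alpha)^{2(d-1)}\le\Gamma\le2s(\alpha)^{2(d-1)}$.*

*(b) If $\sigma_1=\dots=\sigma_d$, then $\Gamma$ is of order $d^\gamma$, with constants depending only on $\kappa$.*

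*(c) The supremum of $\Gamma$ over all $d$ and $\sigma$ with $\tau_1/\tau_d=R$ lies in $[R^\gamma,2R^\gamma]$.*

*(d) Along a sequence of weight vectors, $\Gamma$ is bounded if and only if $\sum_k\alpha_k$ is bounded.*

Case (a) is the family that [2] uses to interpolate between the single-scale Gibbs distribution ($\alpha=0$) and random features ($\alpha\to1$). Every $\alpha>0$ gives exponential growth, however close $\kappa$ is to one. Case (c) shows that even with $R=2$, the worst constant is exponential in $\sqrt\kappa$.

### 4.4 Comparison with multivariate Gaussians

For quadratic $f$, the distribution $P^\star$ is Gaussian, so $C_{\rm LS}=C_{\rm P}\le\tau_1/m$ by Theorem 1. The growth in Corollary 1 is therefore invisible in a Gaussian approximation.

A related consequence concerns transport maps. By Caffarelli's theorem [19], the single-scale Gibbs distribution of an $m$-strongly convex energy is the image of a standard Gaussian under a $\sqrt{\tau/m}$-Lipschitz map. On the other hand, any $K$-Lipschitz image of a standard Gaussian has $C_{\rm LS}\le K^2$ [1]. Hence the distribution of Theorem 3 is not a Lipschitz image of any Gaussian. In case (a), no bound on $K$ smaller than $s(\alpha)^{d-1}\sqrt{\tau_1/m}$ can hold throughout $\mathcal F(m,\kappa)$.

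## 5 Multiscale entropic regularization of convex losses

Let $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. Let $\ell(w,z)$ be a loss that is integrable in $z$, with empirical risk $L_S$ and population risk $L_\mu$. Take the prior $Q=N(0,\nu I)$. The multiscale Gibbs posterior minimizes $\mathbb E[L_S(W)]+D_{(\sigma)}(P_W\|Q)$. It is therefore the distribution (1) for the energy
$$f_S(w)=L_S(w)+\sum_{k=1}^d\frac{\tau_k}{2\nu}|w_k|^2 .\tag{4}$$
For $\nu=\tau_1/m$, every energy in Section 4 is the sum of a convex function and the quadratic term in (4). So the lower bounds of that section also apply to multiscale relative entropy with a Gaussian prior. Generalization, however, only requires Theorem 1.

**Theorem 5.** *Assume that $\ell(\cdot,z)$ is convex and that $|\ell(w,z)-\ell(w',z)|\le\sum_kK_k|w_k-w'_k|$ for all $w,w',z$. If $W$ is drawn from the multiscale Gibbs posterior, then*
$$\big|\mathbb E[L_\mu(W)-L_S(W)]\big|\le\frac{2\nu}n\sum_{k=1}^d\frac{K_k^2}{\tau_k}.$$

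The assumptions hold, for example, for a linearized network with bounded features and the logistic loss. The proof, in Appendix C, extends a stability argument known for a single scale; see [20].

## A Proofs for Section 3

We use Prékopa's theorem: if $F(x,y)$ is jointly convex, then $-\log\int e^{-F(x,y)}dy$ is convex in $x$ [14].

**Lemma 1.** *Let $f\in\mathcal F(m,\kappa)$ with $\kappa\le\infty$.*

*(a) $V_k\in\mathcal F(m,\kappa)$ for $k\ge1$, and $p^\star(w)\le Ce^{-c|w|^2}$ for some $c,C>0$.*

*(b) If $\kappa<\infty$, then $\nabla V_k(w_{\le k})=\mathbb E_{P^\star}[\nabla_{\le k}f(W)|W_{\le k}=w_{\le k}]$.*

*(c) If $X\sim P$ has finite second moment and finite entropy, then for $0\le k<d$,*
$$\mathbb Ef(X)-\sum_{j>k}\tau_jh(X_j|X_{<j})=\mathbb EV_k(X_{\le k})+\sum_{j>k}\tau_jD_j .$$

*Proof.* (a) We use downward induction in (2). Prékopa's theorem shows that $V_{k-1}-\frac m2|w_{<k}|^2$ is convex. For finite $\kappa$, Hölder's inequality shows that $\frac{\kappa m}2|w_{<k}|^2-V_{k-1}$ is convex.

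A convex function of quadratic growth is $C(1+R)$-Lipschitz on the ball of radius $R$. Restricting the integral in (2) to a unit cube around $w_k$ therefore gives
$$V_{k-1}(w_{<k})\le V_k(w_{\le k})+C(1+|w_{\le k}|).$$
This proves that $V_{k-1}$ has quadratic growth. Together with (3), it also gives $U\ge\beta_1f-C(1+|w|)$, and hence the bound on $p^\star$.

(b) Differentiate (2) under the integral and iterate.

(c) We have $D_j=-h(X_j|X_{<j})+\beta_j\mathbb E[V_j-V_{j-1}]$. Multiply by $\tau_j$ and sum over $j>k$. ∎

Let $F(P)$ denote the objective in (1). Taking $k=0$ in (c) gives the variational identity (cf. [4])
$$F(P)=V_0+D_{(\sigma)}(P\|P^\star).\tag{5}$$

The next lemma states the displacement concavity of entropy [11] and the associated tangent inequality [21, Section 10.1.1 and Theorem 10.4.6] in dimension one.

**Lemma 2.** *Let $(X,Y)$ be the monotone coupling of two densities on $\mathbb R$ with finite variances and entropies.*

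*(a) For $\lambda\in[0,1]$, $h(\lambda X+(1-\lambda)Y)\ge\lambda h(X)+(1-\lambda)h(Y)$.*

*(b) If the density $p$ of $X$ is positive and $C^1$, with $\int (p')^2/p<\infty$, then*
$$h(Y)-h(X)\le\mathbb E[(\log p)'(X)(X-Y)].$$

In the Knothe–Rosenblatt coupling with scalar layers, $X_{\le j}$ and $Y_{\le j}$ generate the same $\sigma$-field $\mathcal G_j$ up to null sets, namely that of the first $j$ uniform variables. Given $\mathcal G_{j-1}$, the pair $(X_j,Y_j)$ is the monotone coupling of the two conditional distributions. Hence Lemma 2 applies conditionally.

**Proof of Theorem 1.** Splitting layers into coordinates changes neither $P^\star$ nor $D_{(\sigma)}$, so assume they are scalar. Since $D(P\|P^\star)<\infty$, Lemma 1(a) implies that $P$ has finite second moment and finite entropy.

Let $Z=\lambda X+(1-\lambda)Y$ with $0<\lambda<1$. As $Z_{<j}$ is $\mathcal G_{j-1}$-measurable, Lemma 2(a) gives
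$$h(Z_j|Z_{<j})\ge h(Z_j|\mathcal G_{j-1})\ge\lambda h(X_j|X_{<j})+(1-\lambda)h(Y_j|Y_{<j}).$$
Combining this with (5) and the convexity of $f-\frac12w^TAw$,
$$V_0\le F(P_Z)\le V_0+\lambda D_{(\sigma)}(P\|P^\star)-\frac{\lambda(1-\lambda)}2\,\mathbb E\big[(X-Y)^TA(X-Y)\big].$$
Subtract $V_0$, divide by $\lambda$, and let $\lambda\to0$. The bound on $C_{\rm T}$ is the case $A=mI$. ∎

**Proof of Theorem 2.** The first inequality follows from $\tau_k\le\tau_1$ and the orthogonality of martingale increments.

For the second, let $\phi$ be smooth, constant outside a compact set, and everywhere strictly larger than $\nabla g^T(\nabla^2f)^{-1}\nabla g$. Consider the function $f+\lambda g+\frac{\lambda^2}2\phi$ of $(\lambda,w)$. Its Hessian at $\lambda=0$ is
$$\begin{pmatrix}\phi&\nabla g^T\\\nabla g&\nabla^2f\end{pmatrix}\succ0 .$$
For $w$ outside a compact set, the function equals $f(w)+c\lambda^2$ with $c>0$. By compactness, it is jointly convex on a strip $|\lambda|<\delta$.

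Apply (2) to this energy. By Prékopa's theorem, $V_0$ is convex in $\lambda$. Denote derivatives in $\lambda$ by primes. By downward induction they are bounded and satisfy
$$V_{k-1}'=\mathbb E[V_k'|w_{<k}],\qquad V_{k-1}''=\mathbb E[V_k''|w_{<k}]-\beta_k\operatorname{Var}(V_k'|w_{<k}).$$
At $\lambda=0$ we have $V_k'=g_k$, so
$$0\le V_0''=\mathbb E\phi-\sum_k\beta_k\mathbb E(g_k-g_{k-1})^2 .$$
Now let $\phi$ tend uniformly to $\nabla g^T(\nabla^2f)^{-1}\nabla g$. ∎

## B Proofs for Section 4

For the lower bounds we test with densities $\varphi^2$, where $\varphi\in C_c^\infty$. These are admissible in Definition 3 because $U$ is locally Lipschitz. For such a distribution $P$,
$$D(P\|P^\star)=-h(P)+\int\varphi^2U,\qquad I(P\|P^\star)=\int|2\nabla\varphi+\varphi\nabla U|^2 .\tag{6}$$

### B.1 Two scales in the plane

**Proof of Theorem 3.** Put $c=\sigma_1/\sigma_2$, so that $(\beta_2-\beta_1)(1+c)=\beta_2$. A nonzero term of the series has $n_j^2\le|x|+|y|$. Hence the series is locally finite and at most $2(|x|+|y|)^2$. Thus $f\in\mathcal F(1,\infty)$.

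Let $j\to\infty$ and write $n=n_j$. Consider the region
$$x\in n^2+[2c+1,2c+5],\qquad0\le y\le(2c+6)n .$$
For large $j$, the terms of index $i<j$ are positive throughout this region, and those of index $i>j$ vanish there.

Let $\tilde f$ be obtained from $f$ by deleting the terms $i>j$ and dropping the positive parts in the others. Then $\tilde f\le f$ everywhere, and
$$\tilde f=\frac{x^2}2+Bx+\frac{(y-y_0)^2}2+\text{const},\qquad B=c\sum_{i\le j}n_i^2=(c+o(1))n^2,\quad y_0=c\sum_{i\le j}n_i\in[cn,2cn].$$
Moreover $\tilde f=f$ when $x$ is in the above interval and $|y-y_0|\le1$. So on that interval, $V_1(x)-x^2/2-Bx$ has oscillation bounded independently of $j$. By convexity, $V_1'(x)$ lies between $V_1(x)-V_1(x-1)$ and $V_1(x+1)-V_1(x)$. Therefore
$$V_1'(x)=x+B+O(1)=(1+c+o(1))n^2\qquad\text{for a.e. }x\in n^2+[2c+2,2c+4].$$

Now consider the square formed by these $x$ and by $y\in(2c+5)n+[0,2]$. On it, the $j$th term of the series vanishes. Hence $\partial_xf=(1+o(1))n^2$ and $\partial_yf=O(n)$. By (3), uniformly on the square,
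$$\partial_xU=\beta_2\,\partial_xf-(\beta_2-\beta_1)V_1'=o(n^2),\qquad\partial_yU=O(n).$$
Let $P_j$ be a translate of a fixed density $\varphi^2$, supported in the square. By (6), $I(P_j\|P^\star)=o(n^4)$. The means of $P_j$ and $P^\star$ are at distance $(1+o(1))n^2$, so Theorem 1 gives $D(P_j\|P^\star)\ge(1-o(1))n^4/(2\tau_1)$. The ratio $D/I$ is therefore unbounded. ∎

### B.2 The upper bound

Define the angles $\psi\triangleq\arctan\kappa^{-1/2}$ and $\theta\triangleq\pi/2-2\psi$. Then
$$\frac1{\cos\theta}=\chi,\qquad t\triangleq\tan\theta=\frac{\kappa-1}{2\sqrt\kappa}=\sqrt{\chi^2-1}.$$
Write $\omega(a)\triangleq(\cos a,\sin a)^T$.

**Lemma 3.** *Let $\alpha\in[0,1)$.*

*(a) The operator norm of $M_\alpha$ is $s(\alpha)$.*

*(b) There is an angle $a(\alpha)\in[\theta/2,\theta)$, nondecreasing in $\alpha$, such that $M_\alpha\omega(a(\alpha))=s(\alpha)\,\omega(\theta-a(\alpha))$.*

*(c) $M_\alpha\omega(\theta/2)=\rho\,\omega(b)$ for some $b\in(0,\theta/2]$ and $\rho\ge\sqrt{s(\alpha)}$.*

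*Proof.* Let $J$ be the reflection $\omega(a)\mapsto\omega(\theta-a)$. Direct multiplication gives
$$J=\begin{pmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{pmatrix},\qquad JM_\alpha=J+\alpha\chi\,e_2e_2^T .$$
So $JM_\alpha$ is symmetric, with trace $\alpha\chi\ge0$ and determinant $-(1-\alpha)$. Its norm is the positive root of $s^2=\alpha\chi s+1-\alpha$. This proves (a).

As the top eigenvalue of $J+\alpha\chi e_2e_2^T$, the function $s$ is convex and nondecreasing on $[0,1]$. Hence
$$1\le s(\alpha)\le1+\alpha(\chi-1)<\chi .$$
The first row of the eigenvalue equation shows that the top eigenvector is $\omega(a)$ with $\tan a=(s-\cos\theta)/\sin\theta$. The values $s=1$ and $s=\chi$ correspond to $a=\theta/2$ and $a=\theta$. This proves (b).

For (c), the matrix $M_\alpha$ does not decrease the first coordinate of $\omega(\theta/2)$, and it multiplies the second by $1-\alpha$. So $0<b\le\theta/2$. Since $J$ fixes $\omega(\theta/2)$,
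$$\rho^2=\big|\omega(\tfrac\theta2)+\alpha\chi\sin(\tfrac\theta2)e_2\big|^2\ge1+2\alpha\chi\sin^2(\tfrac\theta2)=1+\alpha(\chi-1)\ge s(\alpha).\qquad∎$$

Let $P$ be regular. By Lemma 1(a), its density $p$ is positive and $C^1$, with $|\nabla\log p|\le C(1+|w|)$ and $p+|\nabla p|\le Ce^{-c|w|^2}$. Its marginals may therefore be differentiated under the integral, which gives
$$\xi_j=\mathbb E[\partial_j\log p(X)|X_{\le j}]\in L^2 .\tag{7}$$

**Proof of Proposition 1.** Let $P'\triangleq P_{W_{\le k}}P^\star_{W_{>k}|W_{\le k}}$. Its density is at most a constant times $p^\star$, so it has finite second moment and entropy. Let $(X,Y)$ be the Knothe–Rosenblatt coupling of $P$ and $P'$, and put $\Delta=X-Y$. Then $\Delta_{\le k}=0$, and $\Delta_j$ is $\mathcal G_j$-measurable.

For $j>k$, let $\eta_j\triangleq\partial_j\log p^\star(Y_j|Y_{<j})$. By Lemma 1(b),
$$\mathbb E[\partial_jf(Y)|\mathcal G_j]=\partial_jV_j(Y_{\le j})=-\tau_j\eta_j .\tag{8}$$
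Applying Lemma 2(b) conditionally, in both directions, gives
$$\mathbb E[\eta_j\Delta_j]\le h(Y_j|Y_{<j})-h(X_j|X_{<j})\le\mathbb E[\xi_j\Delta_j].\tag{9}$$

Apply Lemma 1(c) to $P$ and to $P'$, and subtract. By strong convexity and (9),
$$\begin{aligned}\sum_{j>k}\tau_jD_j&=\mathbb E[f(X)-f(Y)]+\sum_{j>k}\tau_j\big(h(Y_j|Y_{<j})-h(X_j|X_{<j})\big)\\&\le\mathbb E\langle\nabla f(X),\Delta\rangle-\frac m2\|\Delta\|^2+\sum_{j>k}\tau_j\mathbb E[\xi_j\Delta_j]\\&=\mathbb E\langle r_{>k},\Delta\rangle-\frac m2\|\Delta\|^2\le\frac{\|r_{>k}\|^2}{2m}.\end{aligned}$$
This is the first inequality.

For the second, put $H=\nabla f(X)-\nabla f(Y)$. By Lemma 1(b), $\varepsilon_j^k=\mathbb E[H_j|\mathcal G_j]$ for $j\le k$. Hence $\|\varepsilon^k\|\le\|H_{\le k}\|$, and we may assume $\|\Delta\|>0$. Define $c\triangleq\mathbb E\langle H,\Delta\rangle/\|\Delta\|\ge0$. By (8) and (9),
$$\mathbb E\langle H,\Delta\rangle=\sum_{j>k}\mathbb E\big[(r_j-\tau_j\xi_j+\tau_j\eta_j)\Delta_j\big]\le\mathbb E\langle r_{>k},\Delta\rangle ,$$
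so $c\le\|r_{>k}\|$.

Since $f\in\mathcal F(m,\kappa)$, we have pointwise [22, Theorem 2.1.12]
$$|H|^2+\kappa m^2|\Delta|^2\le(\kappa+1)m\langle H,\Delta\rangle .$$
The expectation of the left side is at least $2\sqrt\kappa\,m\|H\|\|\Delta\|$. Hence $\|H\|\le\chi c$. On the other hand, $\Delta_{\le k}=0$ and the Cauchy–Schwarz inequality give $\|H_{>k}\|\ge c$. Therefore
$$\|H_{\le k}\|^2\le(\chi^2-1)c^2\le(\chi^2-1)\|r_{>k}\|^2.\qquad∎$$

**Proof of the upper bound in Theorem 4.** It suffices to treat regular $P$. Indeed, by mollification we may take $g\in C_c^\infty$ in Definition 3. We then replace $g^2$ by $(g^2+\delta)/(1+\delta)$, which does not increase the Fisher information, and let $\delta\to0$.

For $1\le k\le d$, define a random vector $G^k$ by
$$G^k_j\triangleq\beta_{\min(j,k)}\,r_j+\sum_{i=j}^{k-1}(\beta_{i+1}-\beta_i)\,\varepsilon^i_j,\qquad1\le j\le d .$$
In particular $G^1=\beta_1r$. Since $V_i$ does not depend on $w_j$ for $i<j$, equation (3) gives
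$$\partial_jU=\beta_j\partial_jf+\sum_{i=j}^{d-1}(\beta_{i+1}-\beta_i)\,\partial_j(f-V_i).$$
With (7), this shows that $G^d_j=\mathbb E[\partial_j\log(p/p^\star)(X)|X_{\le j}]$. Hence $\|G^d\|^2\le I(P\|P^\star)$.

Next, $\beta_{k+1}-\beta_k=\alpha_k\beta_{k+1}$, so for $1\le k<d$,
$$G^{k+1}_{>k}=\beta_{k+1}r_{>k},\qquad G^k_{>k}=(1-\alpha_k)G^{k+1}_{>k},\qquad G^k_{\le k}=G^{k+1}_{\le k}-\alpha_k\beta_{k+1}\varepsilon^k .$$
The second inequality of Proposition 1 now gives, entrywise,
$$\begin{pmatrix}\|G^k_{\le k}\|\\\|G^k_{>k}\|\end{pmatrix}\le M_{\alpha_k}\begin{pmatrix}\|G^{k+1}_{\le k}\|\\\|G^{k+1}_{>k}\|\end{pmatrix}.$$
By Lemma 3(a), $\|G^k\|\le s(\alpha_k)\|G^{k+1}\|$. As $s\ge1$, we obtain $\|G^k\|^2\le\Lambda\,I(P\|P^\star)$ for every $k$. Consequently
$$\|r_{>k}\|^2\le\tau_{k+1}^2\,\Lambda\,I(P\|P^\star),\qquad0\le k<d .$$

Finally, the chain rule and the first inequality of Proposition 1 give
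$$\begin{aligned}D(P\|P^\star)&=\beta_1\sum_{j\ge1}\tau_jD_j+\sum_{k=1}^{d-1}(\beta_{k+1}-\beta_k)\sum_{j>k}\tau_jD_j\\&\le\frac{\Lambda}{2m}\Big(\tau_1+\sum_{k=1}^{d-1}\alpha_k\tau_{k+1}\Big)I(P\|P^\star).\end{aligned}$$
Since $\alpha_k\tau_{k+1}\le\tau_k-\tau_{k+1}$, the bracket is at most $2\tau_1-\tau_d$. ∎

### B.3 The lower bound

By rescaling $w$, we may assume $m=1$. We may also assume that the layers are scalar. Any additional coordinates can be given the energy $\frac12|\cdot|^2$, which multiplies $P^\star$ by an independent Gaussian factor and cannot decrease $C_{\rm LS}$.

Put $\bar V_k(w_{\le k})\triangleq\min_{w_{>k}}f(w)$. Let $\bar U$ be given by (3) with $\bar V_k$ in place of $V_k$.

**Lemma 4.** *If $f\in\mathcal F(1,\kappa)$ and $\nabla\bar U(0)\ne0$, then $\tau_1\Gamma(\sigma,\kappa)\ge2\bar U(0)/|\nabla\bar U(0)|^2$.*

*Proof.* Partial minimization preserves $\mathcal F(1,\kappa)$. If $w_k^*$ minimizes $\bar V_k(w_{<k},\cdot)$, then
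$$\tfrac12|w_k-w_k^*|^2\le\bar V_k-\bar V_{k-1}\le\tfrac\kappa2|w_k-w_k^*|^2 .$$
Downward induction in (2) gives $|V_k-\bar V_k|\le C$, with $C$ depending only on $\sigma$ and $\kappa$. The gradient of $V_k-\bar V_k$ is $2\kappa$-Lipschitz, so Taylor's formula with a unit step bounds its norm by $2C+\kappa$. Thus $U-\bar U$ and $\nabla U-\nabla\bar U$ are bounded uniformly over $f\in\mathcal F(1,\kappa)$.

Apply this to the energy $\lambda^2f(w/\lambda)\in\mathcal F(1,\kappa)$, for which $\bar U$ becomes $\lambda^2\bar U(w/\lambda)$. For a fixed test density $\varphi^2$, equation (6) gives
$$D=\lambda^2\bar U(0)+O(\lambda),\qquad I=\lambda^2|\nabla\bar U(0)|^2+O(\lambda).$$
Let $\lambda\to\infty$. ∎

**Lemma 5.** *Let $a_k,b_k\in(0,\theta]$ and $\rho_k>0$ satisfy $M_{\alpha_k}\omega(a_k)=\rho_k\,\omega(b_k)$ for $1\le k\le d-1$. Assume that*
$$b_{k+1}\le a_k,\qquad a_k+b_{k+1}\le\frac\pi2-\psi\qquad(1\le k\le d-2).\tag{10}$$
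*Then $\Gamma(\sigma,\kappa)\ge\prod_k\rho_k^2$.*

*Proof.* **Step 1: a plane for each scale.** Put $c_k=(\sin^2a_k-\sin^2b_{k+1})^{1/2}$. Define $u_k,v_k\in\mathbb R^d$ for $1\le k\le d-1$ by $u_1=e_1$, $v_{d-1}=e_d$, and
$$\cos b_{k+1}\,u_{k+1}=\cos a_k\,u_k+c_ke_{k+1},\qquad\sin a_k\,v_k=c_ke_{k+1}+\sin b_{k+1}\,v_{k+1}.$$
These are unit vectors with nonnegative entries. The vector $u_k$ is supported on the coordinates $\le k$, and $v_k$ on the coordinates $>k$. The two recursions give
$$\cos a_k\,u_k+\sin a_k\,v_k=\cos b_{k+1}\,u_{k+1}+\sin b_{k+1}\,v_{k+1}.\tag{11}$$

To compute inner products, put
$$A_i=\frac{\cos a_i}{\cos b_{i+1}},\qquad B_i=\frac{\sin b_{i+1}}{\sin a_i},\qquad E_i=\frac{c_i^2}{\sin a_i\cos b_{i+1}}.$$
For $j<k$ we have $\langle u_j,v_k\rangle=0$, and
$$\langle u_j,u_k\rangle=A_j\cdots A_{k-1},\qquad\langle v_j,v_k\rangle=B_j\cdots B_{k-1},$$
$$\langle v_j,u_k\rangle=\sum_{i=j}^{k-1}B_j\cdots B_{i-1}\,E_i\,A_{i+1}\cdots A_{k-1}.$$
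By telescoping, $\langle u_j,u_k\rangle-\langle v_j,v_k\rangle$ equals the last sum with $E_i$ replaced by $A_i-B_i$. The identities
$$\sin a\cos a-\sin b\cos b=\cos(a+b)\sin(a-b),\qquad\sin^2a-\sin^2b=\sin(a+b)\sin(a-b)$$
give $A_i-B_i=\cot(a_i+b_{i+1})E_i$. By (10), this is at least $\tan\psi\,E_i$. Therefore
$$\langle u_j,u_k\rangle-\langle v_j,v_k\rangle\ge\tan\psi\,\langle v_j,u_k\rangle\ge0\qquad(j<k).\tag{12}$$

**Step 2: the energy.** Define the orthonormal pairs
$$q_k=\cos\psi\,u_k-\sin\psi\,v_k,\qquad q_k^\perp=\sin\psi\,u_k+\cos\psi\,v_k .$$
For all $j$ and $k$,
$$\langle q_j^\perp,q_k\rangle=\sin\psi\cos\psi\big(\langle u_j,u_k\rangle-\langle v_j,v_k\rangle\big)+\cos^2\psi\,\langle v_j,u_k\rangle-\sin^2\psi\,\langle u_j,v_k\rangle\ge0 .\tag{13}$$
Indeed, the expression is zero for $j=k$. For $j<k$, the last term vanishes and the others are nonnegative by (12). For $j>k$, the inequality is (12) with the indices exchanged.

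Let $\Pi$ be the Euclidean projection on the convex cone generated by $q_1,\dots,q_{d-1}$. Put $y=\cos b_1\,u_1+\sin b_1\,v_1$ and
$$f(w)\triangleq\frac12|w|^2+\langle y,w\rangle+\frac{\kappa-1}2|\Pi w|^2 .$$
The function $\frac12|\Pi w|^2$ is half the squared distance to the polar cone. It is convex, and its gradient $\Pi w$ is $1$-Lipschitz. Hence $f\in\mathcal F(1,\kappa)$, with $f(0)=0$ and $\nabla f(0)=y$.

**Step 3: the value $\bar U(0)$.** Since $b_1\le\pi/2-\psi$, the unit vector $y$ is a nonnegative combination of $u_1$ and $q_1^\perp$. We have $\langle u_1,q_k\rangle=\cos\psi\langle u_1,u_k\rangle\ge0$. Together with (13), this gives $\langle y,q_k\rangle\ge0$ for all $k$. Hence $\Pi(-y)=0$ and $\bar V_0\le f(-y)=-\frac12$. As $f\ge\bar V_k$ for every $k$, we conclude that $\bar U(0)\ge\beta_1/2$.

**Step 4: the gradient $\nabla\bar U(0)$.** We have $-v_k=\sin\psi\,q_k-\cos\psi\,q_k^\perp$. The two terms are orthogonal. The first lies in the cone, and the second lies in the polar cone by (13). Hence $\Pi(-v_k)=\sin\psi\,q_k$. Using $\sin^2\psi=1/(\kappa+1)$, we get for $\lambda\ge0$
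$$\nabla f(-\lambda v_k)=y+\frac{2\kappa\lambda}{\kappa+1}\,(t\,u_k-v_k).$$
By the recursion for $v_k$, we have $y_{>k}=|y_{>k}|\,v_k$. Choose $\lambda$ so that $2\kappa\lambda/(\kappa+1)=|y_{>k}|$. Then the coordinates $>k$ of this gradient vanish, so $-\lambda v_k$ minimizes $f$ on $\{w_{\le k}=0\}$. Therefore $\nabla\bar V_k(0)=\nabla f(-\lambda v_k)$, and
$$\nabla(f-\bar V_k)(0)=|y_{>k}|\,(v_k-t\,u_k).$$

It follows that $\nabla\bar U(0)=\bar G^d$, where
$$\bar G^1=\beta_1y,\qquad\bar G^{k+1}=\bar G^k+(\beta_{k+1}-\beta_k)\,|y_{>k}|\,(v_k-t\,u_k).$$
By induction, $\bar G^k_{>k}=\beta_ky_{>k}$ and $\bar G^{k+1}_{>k}=\beta_{k+1}y_{>k}$. We claim that for $1\le k\le d-1$,
$$\bar G^k=\frac{\beta_1}{\rho_1\cdots\rho_{k-1}}(\cos b_k\,u_k+\sin b_k\,v_k),\qquad\bar G^{k+1}=\frac{\beta_1}{\rho_1\cdots\rho_k}(\cos a_k\,u_k+\sin a_k\,v_k).$$
The first formula holds for $k=1$. If it holds for $k$, then both vectors lie in the plane with orthonormal basis $(u_k,v_k)$. In this basis the recursion reads $\bar G^k=M_{\alpha_k}\bar G^{k+1}$. Since $M_{\alpha_k}$ is invertible, the second formula follows. By (11), it gives the first formula for $k+1$.

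Thus $|\nabla\bar U(0)|=\beta_1/\prod_k\rho_k$. Step 3 and Lemma 4 complete the proof. ∎

**Proof of the lower bounds in Theorem 4.** For arbitrary $\sigma$, take $a_k=\theta/2$, with $b_k$ and $\rho_k$ given by Lemma 3(c). Then $b_{k+1}\le a_k$ and $a_k+b_{k+1}\le\theta<\pi/2-\psi$. Lemma 5 gives $\Gamma\ge\prod_ks(\alpha_k)=\sqrt\Lambda$.

For the sharp bound, take $a_k=a(\alpha_k)$, $b_k=\theta-a_k$ and $\rho_k=s(\alpha_k)$, as in Lemma 3(b). Then $b_{k+1}\le\theta/2\le a_k$. If the tilting indices are nondecreasing, then
$$a_k+b_{k+1}=\theta+a_k-a_{k+1}\le\theta<\pi/2-\psi .$$
If instead $\kappa\le3+2\sqrt2$, then $\psi\ge\pi/8$, so $a_k+b_{k+1}\le3\theta/2\le\pi/2-\psi$. In both cases (10) holds, and Lemma 5 gives $\Gamma\ge\Lambda$. ∎

### B.4 Dependence on the depth

**Proof of Corollary 1.** Part (a) is a special case of Theorem 4. Differentiating $s^2=\alpha\chi s+1-\alpha$ gives $s'(0)=\gamma/2$, so
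$$\log s(\alpha)^2=\gamma\alpha+O(\alpha^2).\tag{14}$$

For (b), the indices $\alpha_k=1/(d-k+1)$ are increasing, and (14) gives $\log\Lambda=\gamma\log d+O(1)$.

For (c), note that $M_\alpha M_{\alpha'}=M_{\alpha''}$, where $1-\alpha''=(1-\alpha)(1-\alpha')$. Hence $s(\alpha)\le s\big(1-(1-\alpha)^{1/n}\big)^n$ for every $n$. Letting $n\to\infty$ and using (14) gives $s(\alpha)^2\le(1-\alpha)^{-\gamma}$. Since $\prod_k(1-\alpha_k)=1/R$, we get $\Lambda\le R^\gamma$. Conversely, the constant indices $\alpha_k=1-R^{-1/(d-1)}$ give $\Gamma\ge\Lambda\to R^\gamma$ as $d\to\infty$.

For (d), the convexity of $s$ gives $1+\gamma\alpha/2\le s(\alpha)\le1+\gamma\alpha$. So $\Lambda$ is bounded exactly when $\sum_k\alpha_k$ is, and the first part of Theorem 4 applies. ∎

## C Proofs for Section 5

**Proof of Theorem 5.** Let $S$ and $S'$ differ in one example. Let $P$ and $P'$ be the corresponding posteriors, with Knothe–Rosenblatt coupling $(X,Y)$. Put $B=\sum_kK_k\,\mathbb E|X_k-Y_k|$. Writing (5) for the two energies and adding,
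$$D_{(\sigma)}(P\|P')+D_{(\sigma)}(P'\|P)=\mathbb E\big[(L_{S'}-L_S)(X)-(L_{S'}-L_S)(Y)\big]\le\frac{2B}n .$$
The coupling is symmetric in $P$ and $P'$. By (4), Theorem 1 applies in both directions with $A=\operatorname{diag}(\tau_kI/\nu)$. So the left side is at least
$$\frac1\nu\sum_k\tau_k\,\mathbb E|X_k-Y_k|^2\ge\frac{B^2}{\nu\sum_kK_k^2/\tau_k},$$
where we used the Cauchy–Schwarz inequality. Hence, for every $z$,
$$\big|\mathbb E\ell(X,z)-\mathbb E\ell(Y,z)\big|\le B\le\frac{2\nu}n\sum_k\frac{K_k^2}{\tau_k}.$$
Exchanging $Z_i$ with an independent copy expresses the expected generalization error as an average of such differences [23]. This proves the theorem. ∎
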